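# Simultaneous error bars in multi-phase quantum metrology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uses of a noiseless $d$-phase interferometer are needed to estimate all of its completely unknown phases within a tolerance $\delta\le\pi/2$, with joint success probability $\eta$. As $d\to\infty$, the answer is $(1+o(1))\,d\log(d/(1-\eta))/(2\pi\tan(\delta/2))$, uniformly in $\delta$ and in $1/2\le\eta<1$. The lower bound covers entangled, adaptive and indefinitely causally ordered strategies. The logarithmic overhead of the union bound is therefore unavoidable, and for many phases and small tolerance the best joint strategy improves on separate optimal probes by a factor tending to $\pi$. For fixed $\delta$ and $\eta$, we find the sample complexity up to $o(d)$. Its second-order term involves the first zero of the Airy function, and the optimal success probability follows a Gumbel law across the threshold. In the same regime, removing the logarithm takes $\Omega(d)$ uses of the inverse channel, and this many suffice.

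---

An experiment that measures many quantities usually reports an error bar for each. A conclusion that rests on all of them needs all the error bars to hold at once. The variances of the individual estimates do not determine the cost of this guarantee.

The probably approximately correct (PAC) metrology of Meyer, Khatri, Stilck França, Eisert and Faist [1] is suited to this question, because it rates a protocol by the probability that its estimate falls within a tolerance. For one phase and $n$ entangled spins, they show, building on Refs. [2, 3], that the optimal error probability decays in $n$ with the exponential rate

$$R_1=\log\frac{1+\sin(\delta/2)}{1-\sin(\delta/2)}=\delta+O(\delta^3).\tag{1}$$

They also define the multi-parameter problem, and leave the trade-offs between parameters as a direction for future work.

We study the direct extension of their example, in which $d$ phases share one budget of channel uses. The obvious protocol divides the budget equally, uses the optimal single-phase probe $d$ times, and applies a union bound. At constant confidence this costs of order $d\log d/\delta$ uses.

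There are reasons to expect that the logarithm can be removed. A root-mean-square error $\delta$ per phase costs only $O(d/\delta)$ uses [5]. Phases on a grid $(2\pi/M)\mathbb Z^d$ of spacing above $2\delta$ are identified with certainty by $d(M-1)<\pi d/\delta$ uses, so the hypothesis testing bound of Ref. [1] finds no further obstruction on such a grid. Quantum algorithms can also recover $d$ bits from reversible bounded-error subroutines with no logarithmic overhead [11].

We show that the logarithm is nevertheless necessary, and we find its coefficient and the terms that follow it. The obstruction is that the photon number in each arm cannot be negative. The closest earlier work, by Górecki and Demkowicz-Dobrzański [5], treats the mean squared error of the same model. A detailed comparison is given in Section S1 of the supplementary material.

Section I summarizes the results and Section II defines the task. Section III reduces it to a single mode, which is solved in Section IV. Sections V and VI give the sample complexity without and with the inverse channel. Sections VII and VIII contain open problems and a discussion. All proofs are in the supplementary material.

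## I. Overview of the main results

Throughout, logarithms are natural, $0<\delta\le\pi/2$, and

$$R:=2\pi\tan(\delta/2).$$

▷ *The sample complexity at all confidence levels.*

Theorem 6 gives an explicit lower bound that holds for any number of phases. As $d\to\infty$ it is attained to leading order, uniformly in $\delta$ and $\eta\ge1/2$. Consequently, the optimal error rate is asymptotic to $R/d$ (Corollary 7).

▷ *The location and shape of the threshold.*

For fixed $\delta$, Theorem 8 gives the limit of the optimal success probability throughout the window in which it rises from zero to one.

▷ *Single-phase estimation at bounded mean photon number.*

For fixed $\delta$, Theorem 5 determines the least mean photon number needed for error probability $e^{-L}$, up to an additive $o(1)$ as $L\to\infty$.

▷ *A trade-off with time reversal.*

For fixed $\delta$ and $\eta$, allowing $1\le m\ll d$ uses of the inverse channel replaces $\log d$ by $\log(d/m)$ (Theorem 9).

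## II. Multi-phase estimation in the finite-sample regime

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$ and $\mathbb T^d$ use the uniform probability measure. An unknown $t\in\mathbb T^d$ is encoded by the unitary

$$U(t)=|0\rangle\langle0|+\sum_{j=1}^d e^{-it_j}|j\rangle\langle j|.$$

One use corresponds to one photon passing through an interferometer with $d$ signal arms and a reference arm. For $d=1$ this is the spin-$\frac12$ model of Ref. [1].

Let $|\Psi(t)\rangle$ be the tensor product of the Choi vectors of $n$ copies of $U(t)$ and $m$ copies of $U(t)^\dagger$. A *strategy* is a positive-operator-valued measure $P$ on $\mathbb T^d$, normalized so that $\langle\Psi(t)|P(\mathrm d\tau)|\Psi(t)\rangle$ is a probability distribution of estimates $\tau$ for each $t$. This includes the parallel, adaptive and indefinitely causally ordered strategies of Ref. [1], with arbitrary ancillas.

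**Definition 1 (Success probability and sample complexity).** *An estimate is correct if $|\tau_j-t_j|\le\delta$ on the circle for every $j$. We write $\eta^*(n,m)$ for the supremum over strategies of the probability of a correct estimate, in the worst case over $t$. The sample complexity $n^*_m(\eta)$ is the least $n$ with $\eta^*(n,m)\ge\eta$. We omit $m$ when it is zero.*

Write $k^\pm=\max(\pm k,0)$ and

$$S=\Big\{k\in\mathbb Z^d:\ \sum_jk_j^+\le n,\ \ \sum_jk_j^-\le m\Big\}.$$

The following reduction is standard [5, 7].

**Lemma 2 (Concentration problem).** *The value $\eta^*(n,m)$ is the maximum of $\int_{[-\delta,\delta]^d}|f|^2$ over unit vectors $f\in L^2(\mathbb T^d)$ with Fourier support in $S$. It is attained by a parallel strategy, and it also equals the optimal success probability under the uniform prior.*

## III. Reduction to a single mode

On $L^2(\mathbb T)$, let $K=-i\partial_\theta$. The Hardy space $H^2$, spanned by $e^{ik\theta}$ with $k\ge0$, is the state space of one optical mode, and $K$ is its photon number. Let $\chi$ be the indicator of $|\theta|>\delta$, for $\theta\in[-\pi,\pi]$. For a unit vector $\phi$, the canonical phase measurement fails with probability

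$$\gamma(\phi):=\int\chi|\phi|^2 .$$

Any trade-off between this probability and a photon cost extends to $d$ modes.

**Proposition 3 (Direct product bound).** *Let $Q:\mathbb Z\to[0,\infty]$ and $\varepsilon\ge0$ satisfy*

$$\langle\phi,Q(K)\phi\rangle+\gamma(\phi)\ge\varepsilon\|\phi\|^2\quad\text{for all }\phi\in L^2(\mathbb T),$$

*with $0\cdot\infty=0$. If $\sum_jQ(k_j)\le M$ on $S$, then $\eta^*(n,m)\le e^M(1+\varepsilon)^{-d}$.*

For achievability we project a product state onto the available budget.

**Proposition 4 (Projected product probes).** *Let $\phi\in L^2(\mathbb T)$ be a unit vector and $p=(1-\gamma(\phi))^d$. Let $\beta$ be the probability that $d$ independent samples from $|\hat\phi(k)|^2$ form a vector outside $S$. Then*

$$\sqrt{\eta^*}\ge\sqrt p-\sqrt\beta,\qquad\sqrt{1-\eta^*}\le\sqrt{1-p}+\sqrt\beta .$$

## IV. Phase estimation at bounded mean photon number

Both propositions lead to the ground-state energy

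$$\mathcal E(L):=\inf_{\phi\in H^2,\ \|\phi\|=1}\Big\{R\langle\phi,K\phi\rangle+e^L\gamma(\phi)\Big\}.$$

Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function, and define

$$N(L):=\frac1R\left[L+\alpha\Big(\frac{\pi^2L}{\cos^2(\delta/2)}\Big)^{1/3}-\log\frac{L}{4\cos^2(\delta/2)}-3\right]-\frac12 .\tag{2}$$

For fixed $\delta$ and bounded $x$, we have $N(L+x)=N(L)+x/R+o(1)$ as $L\to\infty$.

**Theorem 5 (Single-mode trade-off).**

*(a) For every $0<\delta\le\pi/2$ and $L\ge2$, we have $\mathcal E(L)\ge L-\log L-1$.*

*(b) For fixed $\delta$ and $L\to\infty$, we have $\mathcal E(L)=RN(L)+1+o(1)$.*

*(c) For fixed $\delta$ and large $L$, there are Lipschitz unit vectors $\phi_L\in H^2$, vanishing at $\pm\delta$, with*

$$\gamma(\phi_L)=(1+o(1))e^{-L},\qquad\langle\phi_L,K\phi_L\rangle=N(L)+o(1),$$

$$\|K\phi_L\|\le L^2,\qquad\|\chi K\phi_L\|\le L^2e^{-L/2}.$$

Parts (b) and (c) show that the least mean photon number of a state with $\gamma(\phi)\le e^{-L}$ is $N(L)+o(1)$.

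The terms of Eq. (2) have a simple origin. Suppressing the density of a Hardy function by $e^{-L}$ outside the window forces its phase to wind inside the window. This winding costs photons, and is cheapest at the center, where it costs $L/R$. Confining the state near the center produces the Airy term.

## V. The optimal sample complexity

**Theorem 6 (Sample complexity).** *Let $d\ge1$, $0<\delta\le\pi/2$, $0<\eta<1$ and $L=\log\big(d/\log(1/\eta)\big)$. If $L\ge2$, then*

$$n^*(\eta)\ge\frac dR\,(L-\log L-3).\tag{3}$$

*As $d\to\infty$, uniformly in $0<\delta\le\pi/2$ and $1/2\le\eta<1$,*

$$n^*(\eta)=(1+o(1))\,\frac dR\log\frac d{1-\eta}.\tag{4}$$

Letting $\eta\to1$ gives the multi-phase counterpart of Eq. (1).

**Corollary 7 (Asymptotic rate).** *Let $R_d^-$ and $R_d^+$ be the lower and upper limits of $-\frac1n\log(1-\eta^*(n))$ as $n\to\infty$. Then $R_d^+\le R/d$ for every $d$, and $dR_d^-\to R$ as $d\to\infty$.*

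Separate optimal probes achieve the rate $R_1/d$. With $b=\tan(\delta/2)$, the gain from joint estimation of many phases is therefore $R/R_1=\pi b/\operatorname{arsinh}b$. This tends to $\pi$ as $\delta\to0$.

At fixed tolerance we can resolve the transition itself.

**Theorem 8 (Limit law at the threshold).** *Fix $0<\delta\le\pi/2$ and $x\in\mathbb R$. If $d\to\infty$ and $n/d=N(\log d)+x/R+o(1)$, then*

$$\eta^*(n)\longrightarrow\exp(-e^{-x}).$$

*Equivalently, for fixed $0<\eta<1$,*

$$n^*(\eta)=d\,N(\log d)-\frac dR\log\log\frac1\eta+o(d).$$

In particular, a budget of $(1-\epsilon)\,d\log d/R$ uses, for any fixed $\epsilon>0$, gives a success probability tending to zero.

## VI. Metrology with access to the inverse channel

The inverse channel supplies negative frequencies, which allow a single-mode wave function to vanish outside the window. The next theorem quantifies how many inverse uses are needed to benefit from this.

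**Theorem 9 (Forward and inverse uses).** *Fix $0<\delta\le\pi/2$ and $0<\eta<1$. There are constants $L_0$ and $C$, depending only on $\delta$ and $\eta$, such that whenever $m\ge1$ and $L=\log(d/m)\ge L_0$,*

$$\left|\frac{n_m^*(\eta)}d-N(L)\right|\le C\log L .$$

Thus $m=d^{\,r}$ inverse uses, with $0<r<1$, save asymptotically a fraction $r$ of the forward uses. Since $n^*_m$ is nonincreasing in $m$, we have $n_m^*=O(d)$ if and only if $m=\Omega(d)$.

## VII. Future directions

The exact rate is given by Eq. (1) for one phase, and by Corollary 7 in the limit of many phases.

**Open Problem 1 (Finitely many phases).** *Determine the optimal rate for each fixed $d\ge2$.*

Lemma 2 relies on unitarity and on the phases being completely unknown.

**Open Problem 2 (Priors and noise).** *Find the threshold when each phase is known in advance to within a constant multiple of $\delta$, or when photons can be lost.*

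## VIII. Discussion

The generators of our model commute, and the variances of the estimates obey Heisenberg scaling. Simultaneous error bars still cost a factor of order $\log d$ more than a root-mean-square guarantee of the same width. Entanglement between the arms lowers the coefficient of this overhead, while adaptivity and indefinite causal order give no further gain. Only with enough uses of the inverse channel does it disappear. The success probability used in PAC metrology thus detects a limitation of forward time evolution that the scaling of the variance misses.

---

# Supplementary Material

## S1. Relation to prior art

References [1, 3] study confidence intervals for one phase with a bound on the maximal photon number, using Slepian's theory [2]. Theorem 5 concerns the mean photon number, which leads to different probes and a different rate.

Multi-phase estimation was analyzed through the quantum Fisher information in Ref. [4]. Reference [5] shows that, for large $n$ and then large $d$, the optimal sum of mean squared errors lies between about $1.89\,d^3/n^2$ and $2d^3/n^2$. We take from that work the idea of comparing a shared budget with one mode of mean photon number $n/d$. The Airy profile appears there, and earlier in Ref. [6], as the minimizer of the phase variance. Here it is one factor of the probe and controls the second-order term.

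For a general $d$-dimensional unitary and diamond-distance error $\delta$, Ref. [8] establishes the complexity $\Theta(d^2/\delta)$ at constant confidence. Reference [9] obtains the optimal dependence on confidence, $\Theta\big(d(d+\log\frac1{1-\eta})/\delta\big)$. These bounds hold up to constant factors, and their $d^2$ term hides any contribution of order $d\log d$. To our knowledge, the $d\log d$ lower bound for $d$ phases, its sharp constant and the limit law are new.

Tang and Wright [10] use diagonal unitaries to show that amplitude estimation requires inverse queries for its speedup. Blais and Brody [12] prove that the logarithmic overhead of solving many instances can be necessary for classical randomized algorithms. Our proofs use neither result.

Outer functions, harmonic measure and Szegő's factorization are classical tools [13]. Equation (S4) below is an $L^2$ variant of the two-constants argument of complex analysis.

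## S2. Reduction to a single mode

*Proof of Lemma 2.* Expand $|\Psi(t)\rangle=\sum_{k\in S}e^{-ik\cdot t}|v_k\rangle$. Under the uniform prior, the error $\theta=\tau-t$ has density

$$\sum_{k,l\in S}\Gamma_{kl}\,e^{i(l-k)\cdot\theta},\qquad\Gamma_{kl}=\int e^{i(k-l)\cdot\tau}\langle v_k|P(\mathrm d\tau)|v_l\rangle .$$

The matrix $\Gamma$ is positive semidefinite because $P$ is positive. Its trace is one because the density is normalized. Diagonalizing $\Gamma$ writes the density as a mixture of functions $|f|^2$ of the stated form. This bounds the average success probability, and hence the worst-case one.

Conversely, for each $k\in S$ there is a product basis state $|k\rangle$ of the $n+m$ inputs that acquires the phase $e^{-ik\cdot t}$. Prepare $\sum_k\hat f(k)|k\rangle$, and measure the POVM on the span of these states given by the vectors $\sum_ke^{-ik\cdot\tau}|k\rangle$. For every $t$, the estimate has density $|f(\tau-t)|^2$. ∎

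**Lemma S1 (Contraction).** *Let $Q:\mathbb Z\to[0,\infty]$, let $Y:\mathbb T\to[0,1]$ be measurable, and suppose that $Q(K)+Y\ge\varepsilon\ge0$ as quadratic forms. Then $T=\sqrt{1-Y}\,e^{-Q(K)/2}$ satisfies $\|T\|^2\le1/(1+\varepsilon)$.*

*Proof.* Take a unit vector $g$ and put $\phi=e^{-Q(K)/2}g$. Since $1-e^{-q}\ge qe^{-q}$, we have $1-\|\phi\|^2\ge\langle\phi,Q(K)\phi\rangle$. Hence

$$\|Tg\|^2=\|\phi\|^2-\int Y|\phi|^2\le1-\varepsilon\|\phi\|^2\le1-\varepsilon\|Tg\|^2.\qquad∎$$

*Proof of Proposition 3.* Take $Y=\chi$ in Lemma S1. For $f$ as in Lemma 2,

$$1_{[-\delta,\delta]^d}\,f=T^{\otimes d}\,e^{\sum_jQ(K_j)/2}f .$$

The squared norm of the right side is at most $(1+\varepsilon)^{-d}e^M$. ∎

*Proof of Proposition 4.* Let $\Pi$ project onto Fourier support in $S$, and let $W$ project onto functions supported in the cube. Lemma 2 says that $\eta^*=\|W\Pi\|^2$. With $f=\phi^{\otimes d}$,

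$$\sqrt{\eta^*}\ge\|W\Pi f\|\ge\|Wf\|-\|(1-\Pi)f\|=\sqrt p-\sqrt\beta .$$

The smallest angle between the ranges of $W$ and $\Pi$ has sine $\sqrt{1-\eta^*}$. It is at most the sum of the angles between $f$ and these ranges, whose sines are $\sqrt{1-p}$ and $\sqrt\beta$. Subadditivity of the sine gives the second inequality. ∎

## S3. The single-mode problem

We identify functions in $H^2$ with analytic functions on the disc, and write $z=e^{i\theta}$. Set

$$b=\tan\tfrac\delta2,\qquad c=\cos\tfrac\delta2,\qquad\sigma=\sin\tfrac\delta2,\qquad u=\frac{\sin(\theta/2)}{\sigma}.$$

The window is $|u|\le1$, and $|1-z|^2=4\sigma^2u^2$.

### A. The outer function of the window

The map $e^{-s+i\theta}\mapsto\zeta=\tan((\theta+is)/2)$ sends the disc to the upper half-plane and the window to $[-b,b]$. The harmonic extension of $\chi$ at $e^{-s+i\theta}$ is therefore $\omega_s(\theta)=\frac1\pi\arg\frac{b+\zeta}{b-\zeta}$. Evaluating this gives

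$$\cot\pi\omega_s(\theta)=\frac{\cos\theta-\cos\delta\cosh s}{\sin\delta\sinh s}=\cot\pi\omega_s(0)-\frac{bu^2}{\sinh s},\tag{S1}$$

$$\omega_s(0)=\frac2\pi\arctan\frac{\tanh(s/2)}b .\tag{S2}$$

In particular, $\omega_s$ increases with $|\theta|$.

For $\lambda\ge0$, define

$$G_\lambda=\exp\Big(\frac{i\lambda}{2\pi}\log\frac{b+\zeta}{b-\zeta}\Big).$$

Both $G_\lambda$ and $1/G_\lambda$ are bounded and analytic in the disc, where $|G_\lambda|^2=e^{-\lambda\omega_s(\theta)}$. On the circle, away from $\pm\delta$, we have

$$|G_\lambda|^2=e^{-\lambda\chi},\qquad KG_\lambda=\frac{\lambda}{R(1-u^2)}\,G_\lambda .\tag{S3}$$

Let $\phi\in H^2$ be a unit vector and $g=\phi/G_\lambda$. Then $g\in H^2$ and $\|g\|^2\le1+e^\lambda\gamma(\phi)$. For $s>0$, put

$$Y=1-e^{-\lambda(\omega_s(\theta)-\omega_s(0))}\in[0,1],$$

and let $\varepsilon\ge0$ be any lower bound for $2sK+Y$ on $H^2$. The operator $e^{-sK}$ evaluates a Hardy function on the circle of radius $e^{-s}$. Apply Jensen's inequality, and then Lemma S1 with $Q(k)=2sk$ for $k\ge0$ and $Q(k)=\infty$ otherwise:

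$$e^{-2s\langle\phi,K\phi\rangle}\le\|e^{-sK}\phi\|^2=e^{-\lambda\omega_s(0)}\int(1-Y)|e^{-sK}g|^2\le e^{-\lambda\omega_s(0)}\,\frac{1+e^\lambda\gamma(\phi)}{1+\varepsilon}.\tag{S4}$$

Given $0<\kappa\le1$, choose

$$s=\frac{\kappa R}{2L},\qquad\lambda=L-\log L+\log\kappa,$$

with $L$ large enough that $\lambda\ge0$. Take logarithms in Eq. (S4), use $\log(1+y)\le y$ in the numerator, and multiply by $L/\kappa$. This yields

$$\mathcal E(L)\ge\frac L\kappa\big[\lambda\,\omega_s(0)+\log(1+\varepsilon)\big].\tag{S5}$$

For $y\ge0$, both $\tanh y$ and $\arctan y$ lie between $y-y^3/3$ and $y$. Since $b\le1$, Eq. (S2) gives

$$1-\frac{\pi^2\kappa^2}{6L^2}\le\frac L\kappa\,\omega_s(0)\le1 .\tag{S6}$$

*Proof of Theorem 5(a).* Take $\kappa=1$ and $\varepsilon=0$. Equations (S5) and (S6) give $\mathcal E(L)\ge L-\log L-\pi^2/(6L)$, which suffices for $L\ge2$. ∎

For the rest of Section S3, $\delta$ is fixed and implicit constants may depend on it.

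### B. An Airy estimate

The operator $-\partial_x^2+x$ on $(0,\infty)$, with a Dirichlet condition at zero, has lowest eigenvalue $\alpha$. Its normalized ground state $A(x)$ is proportional to $\operatorname{Ai}(x-\alpha)$.

For an even real function $w$ on the circle, define

$$J(w):=\int\frac{w}{|1-z|^2}$$

whenever the integral converges absolutely. Suppose $w$ is also smooth, with $w(0)=0$, and put

$$F_w=\exp\Big(-\tfrac12\hat w(0)-\sum_{k\ge1}\hat w(k)z^k\Big).$$

Both $F_w$ and $1/F_w$ are smooth elements of $H^2$, and $|F_w|^2=e^{-w}$. Because $w=-\sum_{k\ge1}\hat w(k)|1-z^k|^2$ and $J(|1-z^k|^2)=k$, we have

$$\frac{KF_w}{F_w}\Big|_{\theta=0}=J(w).\tag{S7}$$

**Lemma S2 (Airy bound with a smooth weight).** *Let $w$ be smooth, real and even, with $w(0)=0$. As $\ell\to\infty$, the lowest eigenvalue $E$ of the form $K+\ell^3|1-z|^2e^w$ on $H^2$ satisfies*

$$E\ge\alpha\ell-1+J(w)-O(1/\ell).$$

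*Proof.* The associated operator is a bounded perturbation of $K$, so it has a unit ground state $g$ in the domain of $K$. We may assume $E\le\alpha\ell+J(w)$. Set

$$F=F_w,\qquad h=g/F,\qquad D=(1-z)/F,\qquad h_1=Dg=(1-z)h .$$

Then $E=\langle g,Kg\rangle+\ell^3\|h_1\|^2$, so $\|h_1\|=O(1/\ell)$. Write $|F|^2=1+|1-z|^2\xi$ with $\xi$ smooth and real. It follows that $\|h\|^2=1+O(\ell^{-2})$.

Pairing the eigenvalue equation with $Kg$ gives

$$\|Kg\|^2+\ell^3\langle DKg,h_1\rangle=E\langle Kg,g\rangle\le E^2 .$$

Since $DKg=Kh_1-(KD)g$, this implies

$$\langle h_1,Kh_1\rangle\le E^2/\ell^3+O(\|h_1\|)=O(1/\ell).$$

Next, the product rule and $(1-z)Kh=Kh_1+zh$ give

$$\langle g,Kg\rangle=\int\operatorname{Re}\frac{KF}F\,|g|^2+\langle h,Kh\rangle+\operatorname{Re}\langle\xi h_1,Kh_1+zh\rangle .$$

The first term is $J(w)+O(1/\ell)$, by Eq. (S7) and $\|(1-z)g\|=O(1/\ell)$. Multiplication by $\xi$ is bounded on the Sobolev space of order $1/2$. The last term is therefore $O\big(\langle h_1,(K+1)h_1\rangle+\|h_1\|\big)=O(1/\ell)$. Hence

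$$E=\langle h,(K+1)h\rangle+\ell^3\|h_1\|^2-1+J(w)+O(1/\ell).\tag{S8}$$

Let $f$ be the piecewise linear function on $[0,\infty)$ with $f(0)=0$ and $f(k+1)=\hat h(k)$. Direct integration, and convexity for the last relation, give

$$\int_0^\infty|f'|^2=\|h_1\|^2,\qquad\int_0^\infty|f|^2=\|h\|^2-\tfrac16\|h_1\|^2,\qquad\int_0^\infty x|f|^2\le\langle h,(K+1)h\rangle .$$

By rescaling the Airy operator,

$$\int_0^\infty\big(x|f|^2+\ell^3|f'|^2\big)\ge\alpha\ell\int_0^\infty|f|^2=\alpha\ell+O(1/\ell).$$

Inserting this in Eq. (S8) completes the proof. ∎

We will apply the lemma at the scale defined by

$$\ell^3=\frac{L}{4R\sigma^2},\qquad\text{so that}\qquad R\ell^3|1-z|^2=Lu^2,\qquad R\ell=(\pi^2L/c^2)^{1/3}.\tag{S9}$$

### C. The constant term

Define $w_*=-\log(1-u^2)$ inside the window and $w_*=-\log u^2$ outside it. Substitute $x=b\cot(\theta/2)$ for $0<\theta<\pi$. The outside of the window becomes $x<1$, and

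$$RJ(w)=\int_0^\infty w\,\mathrm dx,\qquad u^{-2}=c^2(x^2+b^2),\qquad1-u^2=\frac{x^2-1}{x^2+b^2}.$$

We use the elementary integrals

$$\int_0^\infty\log\Big(1+\frac{b^2}{x^2}\Big)\mathrm dx=\pi b,\qquad\int_0^1\log x^2\,\mathrm dx=-2,$$

$$\int_0^1\log(x^{-2}-1)\,\mathrm dx=-\int_1^\infty\log(1-x^{-2})\,\mathrm dx=\log4 .$$

They give

$$RJ(\chi)=1,\qquad J(\log|1-u^2|)=-\tfrac12,\qquad RJ(w_*)=\log(4c^2)-2+\tfrac R2 .\tag{S10}$$

By Eqs. (2), (S9) and (S10), Theorem 5(b) is the statement

$$\mathcal E(L)=L-\log L+R\big[\alpha\ell-1+J(w_*)\big]+o(1).\tag{S11}$$

### D. Lower bound in Eq. (S11)

Fix $0<\kappa\le1$, and take $s$, $\lambda$ and $Y$ as in Eq. (S5). Define

$$Y_\kappa=\begin{cases}1-\exp\big(-\kappa u^2/(1-u^2)\big),&|u|<1,\\1,&|u|\ge1,\end{cases}\qquad w_\kappa=\log\frac{Y_\kappa}{\kappa u^2}.$$

The exponential vanishes to all orders at $|u|=1$. Thus $w_\kappa$ is smooth and even, with $w_\kappa(0)=0$.

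We claim that $Y\ge\rho Y_\kappa$ for large $L$, where $\rho=1-L^{-1/2}$. Put $a=\pi\omega_s(0)$ and $a'=\pi\omega_s(\theta)$. Equations (S1) and (S6) give, uniformly for $|u|\le1$,

$$\sin(a'-a)=\frac{b\sin a}{\sinh s}\,u^2\sin a',\qquad\frac{b\sin a}{\sinh s}=1+O(L^{-2}),\qquad\cot a'=\frac{L(1-u^2)}{\pi\kappa}+O(1/L).$$

Where $1-u^2\ge L^{-1/2}$, it follows that

$$\lambda\big(\omega_s(\theta)-\omega_s(0)\big)\ge\frac\lambda\pi\sin(a'-a)=\frac\lambda L\,\frac{\kappa u^2}{1-u^2}\,\big(1+O(1/L)\big)\ge\frac{\rho\kappa u^2}{1-u^2}.$$

Since $1-e^{-\rho y}\ge\rho(1-e^{-y})$, the claim holds there. Elsewhere, monotonicity of $\omega_s$ gives $Y\ge1-e^{-\rho\kappa(\sqrt L-1)}\ge\rho$ for large $L$. This proves the claim.

By the claim and Eq. (S9),

$$\frac L\kappa(2sK+Y)\ge R\big[K+\rho\,\ell^3|1-z|^2e^{w_\kappa}\big].$$

We have $\rho^{1/3}\ell=\ell+o(1)$. Lemma S2 therefore allows us to choose $\varepsilon$ with

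$$\frac L\kappa\,\varepsilon=R\big[\alpha\ell-1+J(w_\kappa)\big]+o(1).$$

This $\varepsilon$ is $O(L^{-2/3})$, so $L\varepsilon^2\to0$. Equations (S5) and (S6), together with $RJ(\chi)=1$, now give

$$\mathcal E(L)\ge L-\log L+R\big[\alpha\ell-1+J(w_\kappa+\chi\log\kappa)\big]-o(1).$$

As $\kappa$ decreases to zero, $w_\kappa+\chi\log\kappa$ increases almost everywhere to $w_*$. Taking $L\to\infty$ and then $\kappa\to0$ proves the lower bound by monotone convergence. ∎

### E. Upper bound in Eq. (S11), and proof of Theorem 5(c)

The probe is a product of three Hardy functions.

*The Airy factor.* Define $\hat h(k)=\ell^{-1/2}A((k+1)/\ell)$ for $k\ge0$. The function $A$ and its derivatives decay faster than any power, and $A(0)=0$. The trapezoidal rule gives

$$\|h\|^2=1+O(\ell^{-2}),\qquad\langle h,(K+1)h\rangle=\ell\int_0^\infty xA^2+O(1/\ell),\qquad\|Kh\|=O(\ell).$$

Applying Cauchy–Schwarz to the increments of $A$ and of $xA$ gives

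$$\|(1-z)h\|^2\le\ell^{-2}\int_0^\infty A'^2,\qquad\|(1-z)Kh\|=O(1).$$

In particular,

$$\langle h,Kh\rangle+\ell^3\|(1-z)h\|^2\le\alpha\ell-1+O(1/\ell).\tag{S12}$$

*The edge factor.* The function $v_*=w_*+2\log|1-u^2|$ is smooth except at $\pm\delta$, where it tends to $-\infty$. Choose a smooth even $v\ge v_*$ that equals $v_*$ outside small neighborhoods of these points and is nonpositive inside them. As the neighborhoods shrink, Eq. (S10) and dominated convergence give

$$1+J(v)\longrightarrow1+J(v_*)=J(w_*).\tag{S13}$$

Fix such a $v$, and let $F=z(1-u^2)F_v$. The factor $z(1-u^2)$ is the polynomial $(1-2z\cos\delta+z^2)/(4\sigma^2)$, so $F$ is a smooth Hardy function. It satisfies $|F|^2\le e^{-w_*}$, that is,

$$|F|^2\le1-u^2\ \text{ inside the window},\qquad|F|^2\le u^2\ \text{ outside it}.\tag{S14}$$

At $\theta=0$ we have $|F|=1$, and Eq. (S7) gives $\bar FKF=1+J(v)$.

*The probe.* Let $\lambda=L-\log L$ and $\psi=G_\lambda Fh\in H^2$. The zeros of $F$ cancel the poles in Eq. (S3). Thus $\psi$ is Lipschitz and vanishes at $\pm\delta$, and

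$$\|K\psi\|=O(L),\qquad\|\chi K\psi\|=O(Le^{-\lambda/2})=O(L^{3/2}e^{-L/2}).\tag{S15}$$

The function $B=|G_\lambda F|^2$ satisfies $|B-1|=O(|1-z|^2)$, uniformly in $L$. Hence $\|\psi\|^2=1+O(\ell^{-2})$.

By Eq. (S3) and the product rule,

$$\begin{aligned}R\langle\psi,K\psi\rangle+e^L\gamma(\psi)-\lambda\|\psi\|^2={}&\lambda\int\frac{u^2}{1-u^2}|\psi|^2+L\int\chi|Fh|^2\\&+R\operatorname{Re}\int|G_\lambda|^2\bar F(KF)|h|^2+R\operatorname{Re}\int B\,\bar hKh .\end{aligned}$$

We bound the terms on the right.

- The first integrand is nonpositive outside the window. By Eqs. (S14) and (S9), the first two terms sum to at most $L\int u^2|h|^2=R\ell^3\|(1-z)h\|^2$.
- The third term tends to $R(1+J(v))$, because $|h|^2$ concentrates at $\theta=0$ and the remaining factor is uniformly bounded.
- The fourth term differs from $R\langle h,Kh\rangle$ by $O\big(\|(1-z)h\|\,\|(1-z)Kh\|\big)=O(1/\ell)$.

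Using Eq. (S12), the unit vector $\phi=\psi/\|\psi\|$ satisfies

$$R\langle\phi,K\phi\rangle+e^L\gamma(\phi)\le L-\log L+R\big[\alpha\ell+J(v)\big]+o(1).$$

Together with Eq. (S13), this proves Eq. (S11) and hence Theorem 5(b).

Now let the neighborhoods defining $v$ shrink sufficiently slowly with $L$. We obtain unit vectors $\phi_L$ that attain $\mathcal E(L)$ up to $o(1)$. By Eq. (S15), they obey the two norm bounds in part (c). For fixed $x\ne0$, use $\phi_L$ as a trial state for $\mathcal E(L+x)$:

$$(e^x-1)\,e^L\gamma(\phi_L)\ge\mathcal E(L+x)-\mathcal E(L)-o(1)=x-o(1).$$

Letting $x\to0$ from both sides shows that $e^L\gamma(\phi_L)\to1$. Part (b) then gives $\langle\phi_L,K\phi_L\rangle=N(L)+o(1)$. ∎

## S4. The optimal sample complexity

Apply Proposition 3 with $Q(k)=Re^{-L}k$ for $k\ge0$ and $Q(k)=\infty$ otherwise. For every $L$, this gives

$$\log\eta^*(n)\le Re^{-L}n-d\log\big(1+e^{-L}\mathcal E(L)\big).\tag{S16}$$

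*Proof of Theorem 6, lower bound.* Suppose $\eta^*(n)\ge\eta$, and take $e^L=d/\log(1/\eta)$. Insert Theorem 5(a) in Eq. (S16), and use $\log(1+y)\ge y-y^2/2$:

$$\frac{Rn}d\ge(L-\log L-1)-\tfrac12L^2e^{-L}-1\ge L-\log L-3 .$$

This is Eq. (3). For $\eta\ge1/2$, we have $L=\log(d/(1-\eta))+O(1)$ and $L\ge\log d$. The lower bound in Eq. (4) follows, uniformly.

*Proof of Theorem 6, upper bound.* To reach arbitrarily small failure probabilities, we need a probe whose photon number has exponential tails. Fix $0<\epsilon\le1/10$, and set

$$s=\epsilon^2\delta,\qquad r=e^{-s},\qquad R'=2\pi\tan\frac{(1-2\epsilon)\delta}2,\qquad\lambda=\frac1{1-2\epsilon}\log\frac{16d}{1-\eta}.$$

Let $\widetilde G_\lambda$ and $\widetilde\omega_s$ be the functions of Section S3 A for the tolerance $(1-\epsilon)\delta$. Define

$$g=\widetilde G_\lambda\,\frac{\sqrt{1-r^2}}{1-rz},\qquad\psi=e^{-sK}g .$$

Then $\|g\|\le1$. If $\mathsf P_s$ denotes the Poisson kernel at radius $e^{-s}$, we have

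$$|\psi|^2=e^{-\lambda\widetilde\omega_s}\,\frac{\mathsf P_{2s}}{1+r^2}.$$

By Eq. (S2), the mass of $\mathsf P_s$ outside $[-a,a]$ is at most $s/(\pi\tan(a/2))\le s/a$. This has three consequences.

- For $|\theta|>\delta$, we have $\widetilde\omega_s\ge1-\epsilon$.
- For $|\theta|\le\epsilon\delta$, we have $\widetilde\omega_s\le2s/R'\le\epsilon$.
- The kernel $\mathsf P_{2s}$ has mass at least $1/2$ on $|\theta|\le\epsilon\delta$.

Therefore $\|\psi\|^2\ge\frac14e^{-2s\lambda/R'}$, and $\phi=\psi/\|\psi\|$ satisfies

$$\gamma(\phi)\le4e^{-(1-2\epsilon)\lambda}=\frac{1-\eta}{4d},\qquad\sum_ke^{2sk}|\hat\phi(k)|^2\le4e^{2s\lambda/R'}.$$

In Proposition 4, the first bound gives $1-p\le(1-\eta)/4$. The second bound and Markov's inequality give $\beta\le(1-\eta)/4$ as soon as

$$n\ge\frac{d\lambda}{R'}+\frac{d\log4+\log(4/(1-\eta))}{2\epsilon^2\delta}.$$

For such $n$ we have $\eta^*(n)\ge\eta$. As $d\to\infty$, the second summand is $o\big(\frac dR\log\frac d{1-\eta}\big)$, uniformly in $\delta$ and $\eta$. Finally, $R'/R\to1$ uniformly in $\delta\le\pi/2$ as $\epsilon\to0$. This proves Eq. (4). ∎

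*Proof of Corollary 7.* Fix $d$. By Lemma 2, $\eta^*(n)<1$, since a nonzero polynomial cannot vanish on an open subset of the torus. Products of Dirichlet kernels show that $\eta^*(n)\to1$. Applying Eq. (3) with $\eta=\eta^*(n)$ gives $R_d^+\le R/d$.

For any $\epsilon>0$ and all sufficiently large $d$, Eq. (4) gives $n^*(\eta)\le(1+\epsilon)\frac dR\log\frac d{1-\eta}$ for every $\eta\ge1/2$. Letting $\eta\to1$ gives $dR_d^-\ge R/(1+\epsilon)$. ∎

*Proof of Theorem 8.* Take $L=\log d+x$ in Eq. (S16). Then $n/d=N(L)+o(1)$, and Theorem 5(b) gives

$$\log\eta^*(n)\le e^{-x}\big(Rn/d-\mathcal E(L)\big)+O(L^2/d)=-e^{-x}+o(1).$$

For achievability, fix $x'<x$ and use $\phi_{\log d+x'}$ in Proposition 4. By Theorem 5(c), $p\to\exp(-e^{-x'})$. The mean photon number of this state lies below $n/d$ by $(x-x')/R+o(1)$, and its variance is $O(\log^4d)$. Chebyshev's inequality gives $\beta=O(d^{-1}\log^4d)$. Hence $\liminf\eta^*(n)\ge\exp(-e^{-x'})$, and we let $x'$ increase to $x$.

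The formula for $n^*(\eta)$ follows because $\eta^*(n)$ is nondecreasing in $n$. ∎

## S5. Access to the inverse channel

*Proof of Theorem 9.* Here $L=\log(d/m)$, and implicit constants may depend on $\delta$ and $\eta$.

For the lower bound, take $Q(k)=\frac12Re^{-L}k$ for $k\ge0$ and $Q(k)=2$ for $k<0$. Split $\phi=\phi_++\phi_-$ into nonnegative and negative frequencies. Then $\gamma(\phi)\ge\frac12\gamma(\phi_+)-\|\phi_-\|^2$, so

$$\langle\phi,Q(K)\phi\rangle+\gamma(\phi)\ge\tfrac12e^{-L}\mathcal E(L)\|\phi_+\|^2+\|\phi_-\|^2 .$$

The constant trial function shows that $\mathcal E(L)\le e^L$. Proposition 3 therefore applies with

$$\varepsilon=\tfrac12e^{-L}\mathcal E(L),\qquad M=\tfrac12Re^{-L}n+2m .$$

If $\eta^*(n,m)\ge\eta$, take logarithms and multiply by $2e^L/d=2/m$ to obtain

$$\frac{Rn}d\ge\mathcal E(L)-\tfrac14e^{-L}\mathcal E(L)^2-4-\frac2m\log\frac1\eta\ge RN(L)-O(1).$$

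For the upper bound, let $L'=L+3\log L$ and $\phi=\phi_{L'}$. Since $\phi$ vanishes at $\pm\delta$, the function $g=\chi\phi$ is Lipschitz, with $Kg=\chi K\phi$. By Theorem 5(c),

$$\langle g,|K|g\rangle\le\|g\|\,\|Kg\|=O(e^{-L}/L).$$

Let $\psi=(\phi-g)/\|\phi-g\|$. It is supported in the window, so $\gamma(\psi)=0$. Let $k$ be distributed according to $|\hat\psi(k)|^2$. The negative frequencies of $\psi$ come only from $g$, and so $\mathbb E\,k^-=O(e^{-L}/L)$. Since $K$ is a differential operator,

$$\langle\phi-g,K(\phi-g)\rangle=\langle\phi,K\phi\rangle-\langle g,Kg\rangle .$$

It follows that $\mathbb E\,k^+=N(L')+o(1)$. We also have $\mathbb E\,k^2=O(L^4)$.

Take $n=\lceil d(\mathbb E\,k^++1)\rceil$. Apply Markov's inequality to $\sum_jk_j^-$ and Chebyshev's inequality to $\sum_jk_j^+$. Since $m=de^{-L}$ and $d\ge e^L$, this gives

$$\beta=O(1/L)+O(L^4e^{-L}).$$

Proposition 4 with $p=1$ shows that $\eta^*(n,m)\ge\eta$ once $L$ is large enough. Finally, $N(L')=N(L)+O(\log L)$. ∎
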